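# A Short Regret Analysis of Thompson Sampling in Partially Observable Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable contextual bandit, the learner sees noisy linear images of the contexts and must learn a separate reward parameter for each arm. Park and Faradonbeh (2024) state a poly-logarithmic regret bound for Thompson sampling in this model. Their proof uses an inequality that does not follow from their assumptions: the observations of an arm remain non-degenerate given that the arm is selected. We establish three results. (i) Without this inequality the theorem is false, and the regret can exceed $T^{1/4}$. (ii) With it, the theorem has a short proof, for every posterior dispersion and with smaller powers of the dimension, the inverse gap and the logarithm. (iii) The inequality holds in every Gaussian model, and more generally whenever the sensing noise has a density. The proof tracks cumulative selection probabilities instead of numbers of pulls, which reduces exploration to a counting argument.

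## 1 Introduction

A contextual bandit policy chooses repeatedly among arms whose rewards depend on changing side information. When each arm has its own parameter, the policy learns about an arm only by pulling it. A regret analysis must therefore show that every arm is pulled often enough, and on sufficiently varied contexts.

For stochastic contexts with a margin condition, logarithmic regret was obtained by Goldenshluger and Zeevi (2013) through forced sampling. Bastani et al. (2021) obtained it for the two-armed greedy policy under covariate diversity. Fast rates for variants of Thompson sampling with a shared parameter appear in Kim et al. (2022) and Chakraborty et al. (2023), and, for noisy observations, in Park and Faradonbeh (2021).

The closest work is Park and Faradonbeh (2024), henceforth PF, which treats arm-specific parameters and partial observations. Its main theorem states that, with probability at least $1-\delta$,

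$$\mathrm{Regret}(T)=\mathcal O\left(\frac{vNd^4}{p_{\min}^2\,\kappa^5}\log^{5.5}\frac{TNd}{\delta}\right).\tag{1}$$

Here $N$ is the number of arms, $d$ the observation dimension, $v$ the posterior dispersion, $p_{\min}$ the least optimality probability, and $\kappa$ a suboptimality gap. The implied constant absorbs the margin constant, the tail and size constants of the model, and further powers of $v$. The argument uses fifteen lemmas, and we know of no simpler one.

We do not prove (1) from the assumptions listed in PF alone, because it is false under them (Proposition 2). The proof of their Lemma 4 takes the sensing noise to keep its covariance after conditioning on the selected arm, although the selection depends on that noise. We make the inequality needed at that step an explicit hypothesis, Assumption 3, and verify it for broad classes of models. Under it we recover (1) and the estimation theorem of PF, for all $v$, $T$ and $\delta$. The factor $d^4p_{\min}^{-2}\kappa^{-5}\log^{5.5}$ improves to $d^{1.5}p_{\min}^{-1}\kappa^{-2}\log^{2.5}$.

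The simplification comes from measuring the experience of an arm by the sum of its conditional selection probabilities. While some arm has little experience, the total experience of such arms grows at a fixed rate, so this phase ends by a deterministic time. Afterwards, each mistake is dominated by an event that depends only on the current observations, and these events are independent. This removes the inverse-probability moments, the three-way decomposition of events, and the Gaussian integrals of PF.

Several ingredients are borrowed. The truncation, the gap events and the split of the regret at a minimum time follow PF. Saturated arms and optimistic samples come from Agrawal and Goyal (2013). The passage from diversity to eigenvalue growth, and then to regret through the margin, follows Bastani et al. (2021). Kannan et al. (2018) obtain diversity from truncated Gaussians in a similar way to ours.

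Sections 2 and 3 describe the model and the policy. Section 4 states the guarantees, Section 5 gives two counterexamples, and Section 6 concludes. Complete proofs are in the appendices.

We write $[N]=\{1,\dots,N\}$, $\|z\|$ for the Euclidean norm, and $\|z\|_B=\sqrt{z^\top Bz}$. The symbol $\succeq$ is the semidefinite order, and $\Phi$ is the standard normal distribution function.

## 2 Problem Formulation

There are $N\ge2$ arms. At time $t$, arm $i$ has a hidden context $x_i(t)$. Its observation and reward are

$$y_i(t)=Ax_i(t)+\xi_i(t)\in\mathbb R^d,\qquad r_i(t)=x_i(t)^\top\mu_i+\varepsilon_i(t).$$

All contexts and noises are centered and mutually independent, with laws that do not depend on $t$. The covariances $\Sigma_x$ and $\Sigma_\xi$ are positive definite, and $\lambda_m=\lambda_{\min}(\Sigma_\xi)$. Each coordinate of $y_i(t)$ is $c_y$-sub-Gaussian, so its absolute value exceeds $s$ with probability at most $2e^{-s^2/(2c_y^2)}$. Integrating this tail gives

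$$\mathbb E\|y_i(t)\|^4\le16d^2c_y^4.\tag{2}$$

The learner sees the concatenation $y(t)$ of the observations, selects an arm $a(t)$, and receives $r_{a(t)}(t)$.

Let $D=(A^\top\Sigma_\xi^{-1}A+\Sigma_x^{-1})^{-1}A^\top\Sigma_\xi^{-1}$ and $\eta_i=D^\top\mu_i$, and let $c_\eta$ bound every $\|\eta_i\|$. Define $\zeta_i(t)$ by $r_i(t)=y_i(t)^\top\eta_i+\zeta_i(t)$. The optimal arm is $a^\star(t)=\arg\max_i y_i(t)^\top\eta_i$, where ties always go to the smallest index. The gaps and the regret are

$$\Delta_j(t)=\max_i y_i(t)^\top\eta_i-y_j(t)^\top\eta_j,\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\Delta_{a(t)}(t).$$

Put $p_i=\mathbb P(a^\star(t)=i)$ and $p_{\min}=\min_ip_i$. The first two assumptions are those of PF.

**Assumption 1 (Margin Condition).** There are $C,\kappa>0$ such that, whenever $p_i>0$,

$$\mathbb P\big(0<\Delta_j(t)\le u\|y(t)\|\ \big|\ a^\star(t)=i\big)\le Cu\qquad\text{for all }j\ne i,\ u>0,$$

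and the event $A_{it}^\kappa=\{a^\star(t)=i,\ \Delta_j(t)>\kappa\|y(t)\|\text{ for all }j\neq i\}$ has probability greater than $p_i/2$.

**Assumption 2 (Sub-Gaussianity).** For all $i$ and all real $s$, $\ \mathbb E[e^{s\zeta_i(t)}\mid y_i(t)]\le e^{s^2R^2/2}$.

PF state their sub-Gaussian condition for all pairs $(\mu,\eta)$, which for $\mu=0$ would force $y_i(t)=0$. Assumption 2 is the form their proof uses. The next assumption is the added one.

**Assumption 3 (Diversity under Selection).** There is $\lambda>0$ such that, for every $i$ and Lebesgue-almost every $(\theta_1,\dots,\theta_N)$, the event $S_i=\{\arg\max_j y_j(t)^\top\theta_j=i\}$ satisfies

$$\mathbb E\big[y_i(t)y_i(t)^\top\mathbb I(S_i)\big]\succeq\lambda\,\mathbb P(S_i)\,I_d.$$

PF use such an inequality with $\lambda=\lambda_m$, even conditionally on the contexts. Assumption 3 concerns only the law of the observations, and it is often automatic.

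**Proposition 1.** *If the observations are Gaussian, Assumption 3 holds with $\lambda=\lambda_m/2$. It holds with some $\lambda>0$ if the sensing noises have densities, or if the observations have symmetric laws.*

Finally, define

$$q=\min_i\inf_{\theta\ne0}\mathbb P\big(y_i(t)^\top\theta>0\big).$$

In Gaussian models $q=1/2$. Lemma 1 shows that $p_{\min}\ge q^N>0$ in general, so $p_{\min}$ equals the quantity $p^+_{\min}$ of PF. Also $\kappa<2c_\eta$, because $\Delta_j(t)\le2c_\eta\|y(t)\|$.

## 3 Thompson Sampling with Partial Observations

We analyze Algorithm 1 of PF without modification. It keeps a ridge estimate for each arm:

$$B_i(t)=I_d+\sum_{s<t:\,a(s)=i}y_i(s)y_i(s)^\top,\qquad \widehat\eta_i(t)=B_i(t)^{-1}\sum_{s<t:\,a(s)=i}r_i(s)y_i(s).$$

At time $t$ it draws fresh independent vectors $g_i(t)\sim\mathcal N(0,I_d)$ and sets

$$\widetilde\eta_i(t)=\widehat\eta_i(t)+vB_i(t)^{-1/2}g_i(t),\qquad a(t)=\arg\max_i\,y_i(t)^\top\widetilde\eta_i(t).$$

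We call $y_i(t)^\top\widetilde\eta_i(t)$ the *score* of arm $i$. PF require $v\ge R$, whereas any $v>0$ is allowed here.

## 4 Theoretical Performance Analyses

Assumptions 1–3 are in force throughout this section. Fix $T\ge1$ and $\delta\in(0,1)$, and set

$$\ell=\log\frac{4TNd}{\delta},\quad L=2c_y\sqrt{d\ell},\quad \beta=R\sqrt{d\log(1+TL^2/d)+2\ell}+c_\eta,\quad b=\beta+2v\sqrt{d\ell}.$$

For fixed $v$, each of $L,\beta,b$ is $\mathcal O(\sqrt{d\ell})$. The saturation level, the exploration rate and the minimum time are

$$m_0=1+\frac{8L^2\ell}{\lambda}+\frac{16b^2}{\lambda\kappa^2},\qquad \rho=\max\Big\{q^N,\ \frac{p_{\min}}4\Phi(-\beta/v)\Big\},\qquad \tau=\frac{6Nm_0}{\rho}.$$

**Theorem 1 (Estimation Accuracy).** *With probability at least $1-3\delta/4$, for all $i\in[N]$ and $\tau<t\le T$,*

$$\|\widehat\eta_i(t)-\eta_i\|\le\frac{6\beta}{\sqrt{\lambda p_it}},\qquad \|\widetilde\eta_i(t)-\eta_i\|\le\frac{6b}{\sqrt{\lambda p_it}}.$$

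**Proof Outline.** Let $m_i(t)$ be the sum of the conditional probabilities of selecting arm $i$ before time $t$. The smallest eigenvalue of $B_i(t)$ grows linearly in $m_i(t)$. While some arms have $m_i(t)<m_0$, one of them is selected with probability at least $\rho$, so this lasts at most $\tau/3$ rounds. From then on, arm $i$ is selected with probability at least $p_i/4$. Appendix B gives the details.

**Theorem 2 (Regret).** *With probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le2c_\eta L(\tau+\ell)+\frac{288\,CNLb^2\log T}{\lambda\,p_{\min}}.$$

**Proof Outline.** After time $\tau$, a mistake requires a positive normalized gap of order at most $t^{-1/2}$. The margin condition gives this event a probability of the same order. We then sum independent terms with means of order $1/t$. Appendix C gives the details.

**Corollary 1.** *(a) For every $v>0$, we have $\tau\le KNd\,\ell^2/\kappa^2$ and, with probability at least $1-\delta$,*

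$$\mathrm{Regret}(T)\le K\,\frac{Nd^{1.5}\ell^{2.5}}{p_{\min}\kappa^2},$$

*where $K$ depends only on $C,c_y,c_\eta,R,v,\lambda_m,\lambda,q$.*

*(b) For $v=\beta$, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le K'\,\frac{Nd^{2.5}\ell^{3.5}}{p_{\min}\kappa^2},$$

*where $K'$ is a polynomial in $C,c_y,c_\eta,R,1/\lambda$.*

Since $\kappa<2c_\eta$, both parts imply (1). Part (a) and Theorem 1 also give the estimation theorem of PF, whose minimum time is of order $p_i^{-2}Nd^{3.5}\kappa^{-5}\ell^5$. Apart from $\lambda$ and $q$, the constant $K$ depends only on quantities that PF suppress. In Gaussian models $\lambda=\lambda_m/2$ and $q=1/2$, so there we recover (1) with no extra hypothesis and no extra constant.

**Remark.** The constant $K$ absorbs a factor $q^{-N}$. This is possible because the normalized margin condition bounds $N$ in terms of $C,c_y,c_\eta,\lambda_m$. So part (a) should not be read as polynomial scaling in the number of arms. Proposition 3 shows that such scaling is false for fixed $v$, and the same caveat therefore applies to (1). In part (b) the scaling is polynomial in every parameter.

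## 5 Counterexamples

The first example shows that Assumption 3 cannot be dropped.

**Proposition 2.** *There is an instance with $N=d=2$ and bounded contexts and noises that satisfies Assumptions 1 and 2, and in which, for every fixed $v>0$,*

$$\mathbb P\big(\mathrm{Regret}(T)\ge T^{1/4}\big)\to1\qquad\text{as }T\to\infty.$$

This contradicts (1) even with an arbitrary instance-dependent constant. In the example, the observations on which arm 1 is optimal lie on a line, so one coordinate of $\eta_1$ is learned only through mistakes. The role of the span of optimal features is familiar from other linear bandits (Papini et al., 2021).

The second example shows that the exponential factor for fixed $v$ is unavoidable.

**Proposition 3.** *For each $N\ge3$ there is a Gaussian instance satisfying Assumptions 1–3 with*

$$d=c_y=c_\eta=1,\quad R^2=2,\quad \lambda_m=\tfrac12,\quad p_{\min}=N^{-1},\quad C=N^{3/2},\quad \kappa=\tfrac12N^{-5/2},$$

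*such that, for every fixed $v>0$, all large $N$, and $T=\lfloor e^{N/20}\rfloor$,*

$$\mathbb P\big(\mathrm{Regret}(T)\ge T/(2N^2)\big)\ge\tfrac12e^{-N^{10}}.$$

For $\delta=\frac14e^{-N^{10}}$, the expression in (1) is polynomial in $N$. Its implied constant must therefore be exponential in $N$ along this family. The proof is a change of measure of the kind Fan and Glynn (2021) use for regret tails.

## 6 Concluding Remarks and Future Work

Once selection is known to preserve diversity, the poly-logarithmic regret of Thompson sampling follows from a confidence ellipsoid, a Chernoff bound and a counting argument. Without diversity the regret can be polynomial. We leave open whether, for fixed $v$ and fixed $\delta$, the dependence on $N$ is polynomial. Proposition 3 does not decide this, since it uses a very small $\delta$.

## Organization of Appendices

Appendices A–C contain the whole proof of Theorems 1 and 2. Appendix D derives Corollary 1, Appendix E verifies Assumption 3, and Appendix F proves the counterexamples. Throughout, $\mathcal F_t$ is generated by all random variables of rounds $1,\dots,t-1$.

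## A Auxiliary Lemmas

**Lemma 1.** *We have $q>0$. Under Assumption 1, $p_{\min}\ge q^N$.*

*Proof.* For a unit vector $\theta$, the variable $X=y_i(t)^\top\theta$ is centered with variance $\sigma^2\ge\lambda_m$. Hölder's inequality gives $\sigma^6\le(\mathbb E|X|)^2\,\mathbb EX^4$. Also $\mathbb E|X|=2\mathbb EX_+\le2\sigma\,\mathbb P(X>0)^{1/2}$. By (2), $q\ge\lambda_m^2/(64d^2c_y^4)$.

By independence, with probability at least $q^N$ the nonzero parameters $\eta_j$ give values $y_j(t)^\top\eta_j$ with any prescribed strict signs. Hence $p_i\ge q^N$ if $\eta_i\ne0$, and also if $i$ is the first arm with $\eta_i=0$. A second zero parameter would make $A_{it}^\kappa$ empty for that arm, contrary to Assumption 1. ∎

The next lemma is Theorem 2 of Abbasi-Yadkori et al. (2011) with regularizer 1, applied to the covariates $y_i(t)\mathbb I(a(t)=i)$. It applies because, by Assumption 2 and independence, $\zeta_i(t)$ is $R$-sub-Gaussian given $\mathcal F_t$, $y(t)$ and the vectors $g_j(t)$.

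**Lemma 2.** *Fix $i$ and $h>0$. With probability at least $1-e^{-h}$, for all $t$,*

$$\|\widehat\eta_i(t)-\eta_i\|_{B_i(t)}\le R\sqrt{\log\det B_i(t)+2h}+c_\eta.$$

The last lemma is a standard matrix Chernoff bound (Ahlswede and Winter, 2002; Tropp, 2011). We prove the form we need.

**Lemma 3.** *Let $X_t$ be $\mathcal F_{t+1}$-measurable matrices with $0\preceq X_t\preceq I_d$. Suppose $\mathbb E[X_t\mid\mathcal F_t]\succeq\alpha_tI_d$ for bounded, real, $\mathcal F_t$-measurable $\alpha_t$. With probability at least $1-de^{-h}$, for all $t$,*

$$\lambda_{\min}\Big(\sum_{s<t}X_s\Big)\ge\frac12\sum_{s<t}\alpha_s-h.$$

*Proof.* Let $M_t=\sum_{s<t}X_s$. The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P,Q$. Together with $e^{-X_t}\preceq I_d-X_t/2$, it gives

$$\mathbb E[\operatorname{tr}e^{-M_{t+1}}\mid\mathcal F_t]\le(1-\alpha_t/2)\operatorname{tr}e^{-M_t}\le e^{-\alpha_t/2}\operatorname{tr}e^{-M_t}.$$

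So $\exp(\frac12\sum_{s<t}\alpha_s)\operatorname{tr}e^{-M_t}$ is a nonnegative supermartingale starting at $d$. By Ville's inequality, it stays below $e^h$ with probability at least $1-de^{-h}$. Now use $\operatorname{tr}e^{-M_t}\ge e^{-\lambda_{\min}(M_t)}$. ∎

## B Proof of Theorem 1

Define $\pi_i(t)=\mathbb P(a(t)=i\mid\mathcal F_t)$ and $m_i(t)=\sum_{s<t}\pi_i(s)$.

**Step 1: the good event.** By a union bound over coordinates, each of the inequalities

$$\|y_i(t)\|\le L,\qquad\|g_i(t)\|\le2\sqrt{d\ell}\tag{3}$$

fails with probability at most $2de^{-2\ell}$. By (2) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|y_i(t)\|^2\,\mathbb I(\|y_i(t)\|>L)\big]\le4dc_y^2\sqrt{2d}\,e^{-\ell}\le L^2/T.$$

Given $\mathcal F_t$, the samples $\widetilde\eta_j(t)$ have a joint density and are independent of $y(t)$. Apply Assumption 3 with $\theta_j=\widetilde\eta_j(t)$, average over the samples, and subtract the truncation error. For

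$$X_t=L^{-2}y_i(t)y_i(t)^\top\,\mathbb I\big(a(t)=i,\ \|y_i(t)\|\le L\big),$$

this gives $\mathbb E[X_t\mid\mathcal F_t]\succeq(\lambda\pi_i(t)/L^2-1/T)I_d$.

Now apply Lemmas 2 and 3 to each arm with $h=\ell$. When (3) holds in all rounds, $\det B_i(t)\le(1+TL^2/d)^d$ by the arithmetic–geometric mean inequality. We obtain an event $\mathcal G$ on which, for all $i$ and $t\le T$, we have (3) and

$$\|\widehat\eta_i(t)-\eta_i\|_{B_i(t)}\le\beta,\qquad\lambda_{\min}(B_i(t))\ge\frac\lambda2m_i(t)-2L^2\ell.\tag{4}$$

Its complement has probability at most $4TNde^{-2\ell}+Ne^{-\ell}+Nde^{-\ell}\le3\delta/4$.

**Step 2: one round.** The inequalities (4) at time $t$ are determined by $\mathcal F_t$. Condition on $\mathcal F_t$, and suppose they hold for all arms. Let $U_t=\{i:m_i(t)<m_0\}$ be the set of unsaturated arms. For $j\notin U_t$, we have $\lambda_{\min}(B_j(t))\ge\lambda m_j(t)/4$. If also $\|g_j(t)\|\le2\sqrt{d\ell}$, then $\|\widetilde\eta_j(t)-\eta_j\|_{B_j(t)}\le b$, and so

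$$\|\widehat\eta_j(t)-\eta_j\|\le\frac{2\beta}{\sqrt{\lambda m_j(t)}},\qquad\|\widetilde\eta_j(t)-\eta_j\|\le\frac{2b}{\sqrt{\lambda m_j(t)}}\le\frac\kappa2.\tag{5}$$

Let $E$ be the event that $\|g_j(t)\|\le2\sqrt{d\ell}$ for every $j\notin U_t$. It has probability at least $1/2$. It is independent of $y(t)$ and of the vectors $g_i(t)$ with $i\in U_t$. We claim that

$$\pi_i(t)\ge\frac{p_i}4\ \text{ for all }i\quad\text{if }U_t=\emptyset,\qquad\qquad\sum_{i\in U_t}\pi_i(t)\ge\rho\quad\text{if }U_t\ne\emptyset.\tag{6}$$

Suppose $U_t=\emptyset$. On $E$, the score of every arm $j$ is within $\kappa\|y(t)\|/2$ of $y_j(t)^\top\eta_j$. So arm $i$ is selected on $E\cap A_{it}^\kappa$, which has probability at least $p_i/4$.

Suppose instead that $i\in U_t$. The observations are independent across arms. So with probability at least $q^N$, the score of arm $i$ is positive and all other scores are negative. Hence $\pi_i(t)\ge q^N$.

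For the other term in $\rho$, put $\sigma=\|y_i(t)\|_{B_i(t)^{-1}}$. Given $y(t)$, the score of arm $i$ is Gaussian with standard deviation $v\sigma$. By (4), its mean is at least $y_i(t)^\top\eta_i-\beta\sigma$. The score is therefore at least $y_i(t)^\top\eta_i$ with probability at least $\Phi(-\beta/v)$. If this happens together with $E\cap A_{it}^\kappa$, then arm $i$ outscores every arm outside $U_t$, so $a(t)\in U_t$. The three events occur together with probability at least $p_i\Phi(-\beta/v)/4$. This proves (6).

**Step 3: counting.** Work on $\mathcal G$. The sets $U_t$ decrease, so the rounds $t\le T$ with $U_t\neq\emptyset$ form an initial segment $1,\dots,t_0$. Each arm accumulates at most $m_0+1$ of selection probability while it is unsaturated. By (6),

$$\rho\,t_0\le\sum_{i=1}^N\ \sum_{t\le T:\,i\in U_t}\pi_i(t)\le N(m_0+1)\le2Nm_0.$$

Thus $t_0\le\tau/3$. Since $\tau\ge12$, for $\tau<t\le T$ the first part of (6) gives

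$$m_i(t)\ge(t-1-t_0)\,p_i/4\ge p_it/8.$$

Substituting this into (5) proves the theorem. ∎

## C Proof of Theorem 2

For $\tau<t\le T$, define

$$u_t=\frac{6b}{\sqrt{\lambda p_{\min}t}},\qquad W_t=\mathbb I\big(0<\Delta_j(t)\le2u_t\|y(t)\|\text{ for some }j\big).$$

Since $\rho\le p_{\min}$, we have $\tau\ge192b^2/(\lambda\kappa^2p_{\min})$. Hence $u_t\le\kappa/2\le c_\eta$.

On $\mathcal G$, each round $t\le\tau$ costs at most $2c_\eta L$. For $t>\tau$, every sample is within $u_t$ of its parameter, and the selected arm scores at least as much as the optimal arm. Therefore

$$\Delta_{a(t)}(t)\le u_t\big(\|y_{a^\star(t)}(t)\|+\|y_{a(t)}(t)\|\big)\le2u_t\min\{L,\|y(t)\|\}.$$

So on $\mathcal G$,

$$\mathrm{Regret}(T)\le2c_\eta L\tau+2L\sum_{\tau<t\le T}u_tW_t.\tag{7}$$

Each $W_t$ is a function of $y(t)$ alone, so these variables are independent. Assumption 1 gives $\mathbb EW_t\le2CNu_t$. Using $e^s\le1+2s$ on $[0,1]$,

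$$\mathbb E\exp\Big(\sum_tu_tW_t/c_\eta\Big)\le\exp\Big(4CN\sum_tu_t^2/c_\eta\Big).$$

By Markov's inequality, except with probability $e^{-\ell}\le\delta/4$,

$$\sum_tu_tW_t\le4CN\sum_tu_t^2+c_\eta\ell\le\frac{144\,CNb^2\log T}{\lambda p_{\min}}+c_\eta\ell.$$

Inserting this into (7) proves the theorem. ∎

## D Proof of Corollary 1

For (b), we have $\rho\ge p_{\min}\Phi(-1)/4$ and $b=\mathcal O(d\ell)$. Substitute these into Theorem 2 and use $\kappa<2c_\eta$.

For (a), we have $m_0=\mathcal O(d\ell^2/\kappa^2)$ and $1/\rho\le q^{-N}$. The same substitution proves the claim once we show that

$$N\le512\,c_y^4\lambda_m^{-2}\max\{1,8Cc_\eta\}^4.\tag{8}$$

Drop the time index, assume $N\ge512c_y^4/\lambda_m^2$, and let $M=\max_i\|y_i\|$. Let $J$ be the first arm other than $a^\star$. By Assumption 1, $\mathbb P(\Delta_J>0)>1/2$ and $\mathbb P(0<\Delta_J\le\|y\|/(4C))\le1/4$. Since $\Delta_J\le2c_\eta M$, we have $\|y\|\le8Cc_\eta M$ with probability greater than $1/4$.

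By (2) and Markov's inequality, $M^4\le128Nd^2c_y^4$ except with probability $1/8$. The variable $\|y\|^2$ has mean at least $Nd\lambda_m$ and variance at most $16Nd^2c_y^4$. By Chebyshev's inequality, $\|y\|^2\ge Nd\lambda_m/2$ except with probability $1/8$.

The three events therefore intersect. This gives $(Nd\lambda_m/2)^2\le(8Cc_\eta)^4\cdot128Nd^2c_y^4$, which implies (8). ∎

## E Proof of Proposition 1

Drop the time index and take all $\theta_j\neq0$.

In the Gaussian case, write $y_i=\Sigma^{1/2}z$ with $z$ standard normal and $\Sigma\succeq\lambda_mI_d$. Given the other observations, $S_i$ is, up to a null set, a half-space $\{s>c\}$, where $s=w^\top z$ and $\|w\|=1$. Then

$$\mathbb E[zz^\top\mid s>c]=I_d-ww^\top+\mathbb E[s^2\mid s>c]\,ww^\top.$$

If $c\le0$, the last expectation is at least $\mathbb E[s^2\mathbb I(s>0)]=1/2$. If $c>0$, it equals $\mathbb E[s^2\mid s^2>c^2]\ge1$. Averaging over the other observations gives $\lambda=\lambda_m/2$.

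In general, $S_i$ contains the event that $y_i^\top\theta_i>0$ and $y_j^\top\theta_j<0$ for all $j\ne i$. Hence

$$\mathbb E[y_iy_i^\top\mathbb I(S_i)]\succeq q^{N-1}\,\mathbb E[y_iy_i^\top\mathbb I(y_i^\top\theta_i>0)].$$

For a symmetric law, the last expectation equals $\frac12\mathrm{Cov}(y_i)$ for almost every $\theta_i$. If $\xi_i$ has a density, then so does $y_i$. The expectation is then positive definite and continuous in $\theta_i$ on the unit sphere, so compactness bounds it below. ∎

## F Proofs of the Counterexamples

A Gaussian variable $Z$ with any mean and standard deviation $\sigma$ has density at most $0.4/\sigma$. Hence

$$\mathbb P(|Z|\ge\sigma/2)\ge0.6.\tag{9}$$

### Proof of Proposition 2

**The instance.** Let $V$ be uniform on $[0,1]$ and let $\omega$ be an independent uniform sign. Let every $x_i(t)$ and $\xi_i(t)$ equal $(1,0)$ with probability $3/5$, and otherwise be distributed as $(-1-V,\omega)$. This law is centered and has positive definite covariance. Take $A=I_2$, $\mu_1=(2,0)$, $\mu_2=0$, and uniform signs as reward noises.

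Then $D=I_2/2$, $\eta_1=(1,0)$ and $\eta_2=0$. Moreover, $\zeta_i(t)=(x_i(t)-\xi_i(t))^\top\eta_i+\varepsilon_i(t)$ is bounded and is symmetric given $y_i(t)$. So Assumption 2 holds.

The observation $y_1(t)$ equals $(2,0)$ with probability $9/25$, and is distributed as $(-V,\omega)$ with probability $12/25$. Otherwise its first coordinate is at most $-2$. Thus, almost surely, arm 1 is optimal exactly when $y_1(t)=(2,0)$. The gap $G(t)=|y_1(t)^\top\eta_1|$ satisfies $\mathbb P(G(t)\le u)\le u$, and $\|y(t)\|<7$. So Assumption 1 holds with $C=20$ and $\kappa=1/50$.

**There are many mistakes.** Let $T$ be large and $k=T^{0.65}$. Let $K_t$ count the suboptimal pulls of arm 1 before time $t$, and put

$$E_t=\big\{K_t\le k,\ \|\widehat\eta_1(t)\|\le\tfrac12\log T\big\}\in\mathcal F_t.$$

Only suboptimal pulls increase the second diagonal entry of $B_1(t)$. On $E_t$ that entry is at most $1+4k\le5k$, so $(B_1(t)^{-1})_{22}\ge1/(5k)$.

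Write $\widetilde\eta_1(t)=(\theta,\theta')$, and condition on $\mathcal F_t$ within $E_t$. By (9), and because $\theta$ has variance at most $v^2$, with probability at least $1/2$ we have

$$|\theta'|\ge\frac{v}{5\sqrt k},\qquad|\theta|\le\log T.$$

If also $y_1(t)=(-V,\operatorname{sign}\theta')$ with $V<v/(5\sqrt k\log T)$, then arm 1 is suboptimal and has a positive score. Independently, arm 2 has a negative score with probability at least $q$. So on $E_t$, arm 1 is pulled by mistake with conditional probability at least $\alpha=c/(\sqrt k\log T)$, where $c=3qv/125$.

Apply Lemma 2, and Lemma 3 in dimension one, with $h=\log T$. With probability at least $1-2/T$, we have $\|\widehat\eta_1(t)\|\le\frac12\log T$ for all $t\le T$, and

$$K_{T+1}\ge\frac\alpha2\sum_{t\le T}\mathbb I(E_t)-\log T.$$

On this event, $K_{T+1}\le k$ would make every $E_t$ hold. That would give $K_{T+1}\ge cT^{0.675}/(2\log T)-\log T>k$, a contradiction. Hence $K_{T+1}>k$.

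**Most mistakes are costly.** The expected number of rounds with $G(t)\le T^{-0.36}$ is at most $T^{0.64}$. By Markov's inequality, there are at most $k/2$ of them with probability tending to one. Then $\mathrm{Regret}(T)\ge\frac12kT^{-0.36}=\frac12T^{0.29}$, which exceeds $T^{1/4}$ for large $T$. ∎

### Proof of Proposition 3

**The instance.** Take scalar $x_i(t),\xi_i(t)\sim\mathcal N(0,1/2)$ and $\varepsilon_i(t)\sim\mathcal N(0,1)$, with $A=1$ and $\mu_i=2$. Then $y_i(t)$ is standard normal, $\eta_i=1$ and $p_i=1/N$. The noise $\zeta_i(t)\sim\mathcal N(0,2)$ is independent of $y(t)$.

The variable $(y_i-y_j)/(\sqrt2\|y\|)$ is distributed as a coordinate of a uniform point on the unit sphere, so its density is at most $\sqrt N$. Dividing by $p_i$ gives $C=N^{3/2}$. The stated $\kappa$ is valid because $(N-1)C\kappa<1/2$. Assumption 3 follows from Proposition 1.

Let $\mathbb Q$ be the law of the observations, samples, actions and received rewards up to time $T$ when $\eta_1$ is replaced by $0$ and the law of $\zeta_1$ is kept. All limits below are as $N\to\infty$.

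**Under $\mathbb Q$, arm 1 is abandoned.** In this step $\eta_1=0$. Let $E_t\in\mathcal F_t$ be the event that, for all $i$,

$$|y_i(s)|\le N\ \text{ for all }s<t,\qquad\sqrt{B_i(t)}\,|\widehat\eta_i(t)-\eta_i|\le N.$$

By Gaussian tails and Lemma 2 with $h=N$, all of $E_1,\dots,E_{T+1}$ hold with $\mathbb Q$-probability $1-o(1)$.

Condition on $\mathcal F_t$ within $E_t$. For $j\ne1$, we have $|\widetilde\eta_j(t)|\ge N^{-2}$ with probability at least $1/2$. Indeed, if $B_j(t)\ge4N^2$ then $\widehat\eta_j(t)\ge1/2$, and otherwise (9) applies with $\sigma\ge v/(2N)$. So each arm $j\ne1$ independently scores at least $N^{-2}$ with probability at least $\Phi(-1)/2>0.07$.

If $B_1(t)\ge N^{10}$ and $|y_1(t)|,|g_1(t)|\le N$, then arm 1 scores at most $(1+v)N^{-3}<N^{-2}$. Therefore, when $B_1(t)\ge N^{10}$, arm 1 is selected with conditional probability at most

$$0.93^{N-1}+4e^{-N^2/2}=o(1/T).$$

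A union bound shows that, with $\mathbb Q$-probability $1-o(1)$,

$$B:=B_1(T+1)\le2N^{10},\qquad\sqrt B\,|\widehat\eta_1(T+1)|\le N.\tag{10}$$

**Change of measure.** Call a round *favorable* if $y_1(t)\ge1+\sqrt{2\log N}$ and $y_j(t)\le\sqrt{2\log N}$ for all $j\ne1$. Rounds are favorable independently, each with probability at least $\frac12\Phi(-1-\sqrt{2\log N})=N^{-1-o(1)}$. Let $H$ be the event that (10) holds and at least $T/N^2$ rounds are favorable. By Chebyshev's inequality, $\mathbb Q(H)\ge1/2$ for large $N$.

On $H$, arm 1 is selected in at most $2N^{10}$ favorable rounds, since each such selection adds at least 1 to $B$. In the original instance, every other favorable round costs at least 1. So its regret on $H$ is at least $T/N^2-2N^{10}\ge T/(2N^2)$.

Finally, the two laws differ only in the rewards of arm 1. By (10), on $H$ we have

$$\log\frac{d\mathbb P}{d\mathbb Q}=\sum_{t\le T:\,a(t)=1}\frac{2r_1(t)y_1(t)-y_1(t)^2}{4}=\frac{2B\,\widehat\eta_1(T+1)-B+1}{4}\ge-N^{10}.$$

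Hence $\mathbb P(H)\ge\frac12e^{-N^{10}}$. ∎
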